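# Short Proofs for Model Inference Using Bidirectional Refinements

Claude

*Autonomous unpublished manuscript*

#### Abstract

Kawasaki, Shinohara and Arikawa infer logic programs by means of a downward and an upward refinement. We give short proofs that both refinements are complete with respect to logical implication, and that their inference procedure identifies the least Herbrand model of any target program, from any initial program and any sufficient presentation. No completeness theorem for resolution is used. We also show that the two completeness statements are false if implication is replaced by inclusion of least Herbrand models, as in their original wording.

## 1 Introduction

In identification in the limit, due to Gold [3], a learner reads examples and must eventually settle on a correct hypothesis. Shapiro [11] studied the case where hypotheses are first order theories, and searched for them by small syntactic changes called refinements. Laird [5] developed a general theory of such searches, both downward and upward. Kawasaki, Shinohara and Arikawa [4] combined the two directions, so that inference can start from any logic program. Their Theorem 1, the only one for which they write out an argument, asserts that a downward refinement $\rho$ is complete. Their Theorem 2 asserts the same for an upward refinement $\gamma$, and their Theorem 3 asserts that the resulting procedure identifies its target.

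The argument for Theorem 1 in [4] follows Laird. It negates a clause, introduces Skolem constants, and invokes the refutation completeness of resolution. It then relabels the refutation tree, in four cases, to extract a refinement path. Another route is the subsumption theorem of Lee [6]. Nienhuys-Cheng and de Wolf [8] prove that theorem from refutation completeness, and also directly, through the ground case, Herbrand's theorem, lifting and Skolem substitution.

In this paper we bypass all these steps. The operations of $\rho$ simulate instantiation, weakening and cut, and so the clauses that $\rho$ produces themselves define a model of the program. Evaluating the desired clause in this model finishes the proof. Building a model from terms and provable atoms is a classical idea, going back to Birkhoff [1]; see Selman [10] for completeness of calculi for equational implications. The closest argument we know is Stärk's completeness proof for SLD-resolution [12], which builds a term model from implication trees and then converts the trees into derivations. Here neither trees nor a conversion are needed.

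The statement of Theorem 1 requires a correction. In [4] it is worded with inclusion of least Herbrand models, while the argument uses logical implication. We prove it for implication, for all programs, and show that the literal wording is false. The same applies to Theorem 2. Theorem 3 needs no correction, and we prove it as stated by looking at a smallest hypothesis that the procedure ever tries. Our three theorems are numbered as in [4].

## 2 Preliminaries

### 2.1 Logic Programs

Fix a first order language $L$ without equality, with finitely many predicate and function symbols, including a constant. A *program clause* has the form $A \leftarrow \Gamma$, where the head $A$ is an atom and the body $\Gamma$ is a finite sequence of atoms. It is a *tautology* if $A$ occurs in $\Gamma$. When we apply $\in$ or $\subseteq$ to a body, we mean its set of atoms.

A *clause* is a program clause or the empty clause $\square$. Clauses that differ by a renaming of variables are identified. A *program* is a finite set of clauses. We allow $\square$ to occur together with other clauses, since the operations of [4] produce such sets.

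We write $P \models Q$ if $P$ logically implies every clause of $Q$. Two programs are *equivalent* if each implies the other. The set of ground atoms implied by $P$ is denoted by $h(P)$. It is the least Herbrand model of $P$ if $\square \notin P$, and the set of all ground atoms otherwise.

Any set $I$ of atoms, ground or not, can be regarded as an interpretation. Its domain consists of all terms, variables included. A function symbol $f$ sends $t_1,\dots,t_n$ to the term $f(t_1,\dots,t_n)$, and a predicate $p$ holds of $t_1,\dots,t_n$ when $p(t_1,\dots,t_n) \in I$. Variable assignments are then just substitutions. Thus $I$ is a model of a program clause exactly when every instance whose body lies in $I$ has its head in $I$. Taking the identity substitution, we obtain:

$$\text{if } I \text{ is a model of } P,\quad P \models A \leftarrow \Gamma \quad\text{and}\quad \Gamma \subseteq I, \quad\text{then } A \in I. \tag{1}$$

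A *most general* term or atom is one of the form $f(y_1,\dots,y_n)$ or $p(y_1,\dots,y_n)$, where $n \ge 0$ and the $y_i$ are distinct variables.

### 2.2 Inference Problems and Refinements

**Definition 2.1** The *target* is a set $d_0 = h(T)$ for some program $T$. A program $H$ *covers* a program $e$ if $h(e) \subseteq h(H)$; an oracle answers such questions. The program $e$ is a *positive example* if $h(e) \subseteq d_0$, and a *negative example* otherwise. A sequence of examples, labeled by their signs, is a *sufficient presentation* if the programs covering all its positive examples and none of its negative ones are exactly those with $h(H) = d_0$. A procedure *identifies $d_0$ in the limit* if, on every sufficient presentation, its outputs converge to such a program.

A refinement $\rho$ assigns a set $\rho(P)$ of programs to each program $P$. We write $\rho^*(P)$ for the set of programs reached from $P$ in zero or more steps.

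**Definition 2.2** A downward refinement $\rho$ is *complete for implication* if, whenever $P \models Q$, the set $\rho^*(P)$ contains a program equivalent to $Q$. An upward refinement $\gamma$ is *complete for implication* if, whenever $Q \models P$, the set $\gamma^*(P)$ contains a program equivalent to $Q$.

This is Definition 2.5 of [4], with the semantics of a program taken to be the set of clauses it implies. The semantics $h$ is discussed in Section 3.2.

## 3 Completeness and Identification

### 3.1 Refinements for Logic Programs

**Definition 3.1** ([4, Definition 3.2]) The set $\rho(P)$ consists of the results of applying one of these operations to $P$.

- $\rho_1$: Delete a clause.
- $\rho_2$: Add a resolvent of two clauses, which need not be distinct.
- $\rho_3$: Add the result of identifying two variables in a clause.
- $\rho_4$: Add the result of substituting a most general term, in new variables, for a variable in a clause.
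- $\rho_5$: Add the result of appending a most general atom, in new variables, to the body of a clause. If the clause is $\square$, the atom becomes its head.

Resolvents are formed as usual, by renaming apart and applying a most general unifier. Operation $\rho_5$ keeps the old clause, as it does in the example and the proof that follow the definition in [4]. Every added clause follows from $P$, so $P \models R$ for all $R \in \rho^*(P)$.

Call the substitutions made by $\rho_3$ and $\rho_4$ *elementary*. The following fact is essentially due to Reynolds [9].

**Lemma 1.** *Every instance $c\theta$ of a clause $c$ is obtained from $c$ by finitely many elementary substitutions and renamings.*

**Proof.** Rename the variables of $c$ so that none occurs in $c\theta$. They can then be replaced one at a time, so it suffices to replace one variable $x$ by a term $t$. We use induction on $t$. If $t$ is a variable, the replacement is an identification or a renaming. If $t = f(t_1,\dots,t_n)$, substitute $f(y_1,\dots,y_n)$ for $x$, where the $y_i$ occur neither in the clause nor in $t$. Then replace each $y_i$ by $t_i$, using the induction hypothesis. ∎

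**Theorem 1.** *The refinement $\rho$ is complete for implication. More precisely, if $P \models Q$, then $Q$ belongs to $\rho^*(P)$, up to the omission of tautologies and the order and repetition of body atoms.*

**Proof.** Call a clause *derivable* if it lies in the closure of $P$ under $\rho_2,\dots,\rho_5$. These operations remove nothing. Hence every finite set of derivable clauses belongs to $\rho^*(P)$: produce its members one after another, and delete the rest by $\rho_1$. Derivable clauses obey three rules.

*Instantiation.* Every instance of a derivable clause is derivable, by Lemma 1.

*Weakening.* If $A \leftarrow \Delta$ is derivable, so is $A \leftarrow \Delta, B$ for any atom $B$. Append a most general atom by $\rho_5$ and instantiate it to $B$.

*Cut.* If $A \leftarrow \Delta_1, B, \Delta_2$ and $B \leftarrow \Sigma$ are derivable, so is $A \leftarrow \Delta_1, \Sigma, \Delta_2$. To see this, rename each variable $x$ of the second clause to a new variable $x'$. The substitution sending $x'$ to $x$ for each $x$ in $B$ is a most general unifier of the two copies of $B$. Resolve with it, and erase the remaining primes by instantiation.

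If $\square \in P$, then $\rho_5$, instantiation and weakening make every clause derivable, and we are done. Otherwise $P$ has a model, so $\square \notin Q$. Let $A \leftarrow \Gamma$ be a clause of $Q$ with $A \notin \Gamma$, and put

$$I = \{\, B \mid B \in \Gamma, \text{ or } B \leftarrow \Sigma \text{ is derivable for some } \Sigma \subseteq \Gamma \,\}.$$

Then $I$ is a model of $P$. Indeed, let $B \leftarrow B_1,\dots,B_k$ be an instance of a clause of $P$ with all $B_i \in I$. It is derivable by instantiation. By cut, we may replace each $B_i \notin \Gamma$ with a sequence of atoms from $\Gamma$. Hence $B \in I$.

By (1), $A \in I$. Since $A \notin \Gamma$, some clause $A \leftarrow \Sigma$ with $\Sigma \subseteq \Gamma$ is derivable. Weakening gives $A \leftarrow \Sigma, \Gamma$, which is $A \leftarrow \Gamma$ up to the order and repetition of body atoms. ∎

**Definition 3.2** ([4, Definition 3.3]) The set $\gamma(P)$ consists of the results of applying one of these operations to $P$.

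- $\gamma_1$: Add a ground program clause.
- $\gamma_2$: Replace a clause $A \leftarrow \Gamma$ by the two clauses $A \leftarrow \Gamma, B$ and $B \leftarrow \Gamma$, for any atom $B$.
- $\gamma_3$: In one clause, change some occurrences of a variable into a new variable.
- $\gamma_4$: In one clause, change some occurrences of a most general term $t$ into a new variable, provided that the variables of $t$ occur only inside occurrences of $t$.
- $\gamma_5$: Remove a body atom from a clause, or remove the head if the body is empty.

In each case the new program implies the old one, so $R \models P$ for all $R \in \gamma^*(P)$.

**Theorem 2.** *The refinement $\gamma$ is complete for implication.*

**Proof.** Let $Q \models P$. Starting from $P$, treat the clauses $c$ of $Q$ in turn. If $c$ is a program clause, add a ground instance of it by $\gamma_1$. Since $\gamma_3$ and $\gamma_4$ undo elementary substitutions, Lemma 1 lets us turn this instance into $c$. If $c = \square$, add a ground atom and apply $\gamma_5$.

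Let $R$ be the final program. Every clause that has appeared follows from $Q$, so $Q \models R$. Every clause of $Q$ was present at some stage, and $R$ implies all earlier stages, so $R \models Q$. ∎

### 3.2 Least Herbrand Models

Read literally, Theorem 1 of [4] says that $h(Q) \subseteq h(P)$ guarantees some $R \in \rho^*(P)$ with $h(R) = h(Q)$, and Theorem 2 says the dual. The argument in [4] passes from $h(\{c\}) \subseteq h(P)$ to a refutation of $P$ together with the negation of $c$. Such a refutation exists only if $P \models c$, which is a stronger condition. The difference between the two semantics is well known; see Maher [7] and Drabent [2]. Here it affects the truth of the statements.

**Proposition 1.** *In the language with a constant $0$, a unary function symbol $s$ and unary predicates $p, q$, both literal statements are false.*

**Proof.** For $\rho$, take

$$P = \{\, q(0);\ \ q(s(X)) \leftarrow q(X);\ \ p(X) \leftarrow q(X) \,\}, \qquad Q = \{\, p(X) \,\}.$$

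The set $h(P)$ contains all ground atoms, so $h(Q) \subseteq h(P)$. Suppose that $R \in \rho^*(P)$ and $h(R) = h(Q)$. Then $P \models R$, so $\square \notin R$. As $h(R)$ contains no $q$-atom, we can delete from $R$ all tautologies and all clauses with $q$ in the body, without changing $h(R)$.

Let $A \leftarrow \Gamma$ be a remaining clause, and let $I$ consist of all ground atoms and the atoms of $\Gamma$. Every $q$-atom of $I$ is ground, so $I$ is a model of $P$. By (1), $A \in I$, and since $A \notin \Gamma$, the atom $A$ is ground. Thus all remaining heads are ground and $h(R)$ is finite. But $h(Q)$ is infinite.

For $\gamma$, take $P = \{p(0) \leftarrow q(0)\}$ and $Q = \{q(0)\}$. Then $h(P) = \emptyset \subseteq h(Q)$. Any $R \in \gamma^*(P)$ that implies $q(0)$ also implies $p(0)$, so $h(R) \ne h(Q)$. ∎

Theorems 1 and 2 determine exactly which models can be reached:

$$h(\rho^*(P)) = \{\, h(Q) \mid P \models Q \,\}, \qquad h(\gamma^*(P)) = \{\, h(Q) \mid Q \models P \,\}.$$

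So no stronger completeness statement about $h$ holds for these operations. In particular, the literal statement for $\rho$ does hold at $P = \{\square\}$, which is the only case needed below.

### 3.3 Inference Procedures

Procedures 2 and 3 of [4] have the following common form, where $P_0$ is the initial program.

```
H := P0;  S := empty set
do forever
    add the next example to S
    while H disagrees with an example in S do        (H is rejected)
        if H fails to cover a positive example in S then schedule γ(H)
        if H covers a negative example in S then schedule ρ(H)
        H := the next scheduled program
    output H
```

Procedure 2 enumerates the scheduled sets by dovetailing. Procedure 3 restricts $\gamma_1$ to adding a ground atom that is an uncovered positive example in $S$, and restricts $\gamma_2$ to most general atoms $B$. Its scheduled sets are finite and are put in a first-in first-out queue.

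Both schedules are *fair*: if the next program is requested infinitely often, or if some request is never answered, then every scheduled program is taken as $H$ at some time.

The existence of a refinement path to the target does not by itself prove identification. A hypothesis may be wrong in both directions while $S$ reveals only one error, and then only one direction is scheduled. We get around this by observing that both directions can shorten a program.

**Theorem 3.** *For every initial program $P_0$ and every target $d_0 = h(T)$, Procedure 2 identifies $d_0$ in the limit. So does Procedure 3 when the examples are ground atoms.*

**Proof.** A hypothesis that is kept forever agrees with the whole presentation, and is therefore correct. Suppose instead that every hypothesis is eventually rejected. Let $V$ be the set of programs ever taken as $H$; it contains $P_0$. By fairness, $V$ contains every scheduled program. Each $H \in V$ is refined in at least one direction, and two cases force the direction.

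- (a) If $h(H) \subseteq d_0$, then $H$ covers no negative example, so it is refined upward.
- (b) If $h(H) \supseteq d_0$, then $H$ covers every positive example, so it is refined downward.

Choose $H \in V$ with the fewest occurrences of atoms. If it had any, then $\rho_1$ and $\gamma_5$ would each give a program with fewer, and one of these would lie in $V$. Hence $H$ is $\emptyset$ or $\{\square\}$.

If $H = \emptyset$, it is rejected by a positive example $e$ with $h(e) \neq \emptyset$. Choose $A \in h(e) \subseteq d_0$; in Procedure 3, $A$ is the example itself. By (a) and $\gamma_1$ we have $\{A\} \in V$, and then by (a) and $\gamma_5$ we have $\{\square\} \in V$. Thus $\{\square\} \in V$ in either case.

By Theorem 1, a $\rho$-path leads from $\{\square\}$ to a program $T'$ with $h(T') = d_0$. Every program on the path implies $T'$, so (b) applies at each step, and $T' \in V$. But $T'$ cannot be rejected, a contradiction. ∎

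## 4 Concluding Remarks

Completeness of $\rho$ for implication rests on one induction on terms and one interpretation. The identification theorem needs even less. It uses only the immediate case $\square \in P$ of Theorem 1, and so it remains true if $\rho_2$, $\gamma_2$, $\gamma_3$ and $\gamma_4$ are dropped.

Theorem 4 of [4] states a general criterion for identification in terms of completeness and reachability. We neither use nor claim it; its application there, Procedure 3, is covered directly by Theorem 3 above. Our proof gives no estimate of the time saved by starting from a program close to the target.

## References

[1] Birkhoff, G.: On the Structure of Abstract Algebras, Proc. Cambridge Philos. Soc., vol. 31, 433–454, 1935.

[2] Drabent, W.: On Definite Program Answers and Least Herbrand Models, Theory and Practice of Logic Programming, vol. 16, 2016. arXiv:1503.03324.

[3] Gold, E.M.: Language Identification in the Limit, Inf. & Contr., vol. 10, 447–474, 1967.

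[4] Kawasaki, Y., Shinohara, T., Arikawa, S.: Model Inference Using Bidirectional Refinements, RIFIS Technical Report, Kyushu University, 1988; Bull. Inf. & Cybern., vol. 24 (1/2), 1–13.

[5] Laird, P.D.: Inductive Inference by Refinement, Proc. AAAI-86, 1986; also YALEU/DCS/TR-376.

[6] Lee, R.C.T.: A Completeness Theorem and a Computer Program for Finding Theorems Derivable from Given Axioms, Ph.D. thesis, University of California, Berkeley, 1967.

[7] Maher, M.J.: Equivalences of Logic Programs, in Minker, J. (ed.), Foundations of Deductive Databases and Logic Programming, Morgan Kaufmann, 627–658, 1988.

[8] Nienhuys-Cheng, S.-H., de Wolf, R.: Foundations of Inductive Logic Programming, LNAI 1228, Springer, 1997.

[9] Reynolds, J.C.: Transformational Systems and the Algebraic Structure of Atomic Formulas, Machine Intelligence, vol. 5, 135–151, 1970.

[10] Selman, A.: Completeness of Calculii for Axiomatically Defined Classes of Algebras, Algebra Universalis, vol. 2, 20–32, 1972.

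[11] Shapiro, E.Y.: Inductive Inference of Theories From Facts, YALEU/DCS/TR-192, 1981.

[12] Stärk, R.F.: A Direct Proof for the Completeness of SLD-Resolution, Proc. CSL '89, LNCS 440, Springer, 382–383, 1990.
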